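\documentclass[aps]{revtex4}
\usepackage{amsmath,amsfonts,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathop{\mathrm{Av}}\nolimits}
\newcommand{\artanh}{\mathop{\mathrm{artanh}}\nolimits}

\begin{document}

\title{Convergent loop corrections for high-temperature Ising spin glasses on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider Ising models on an arbitrary finite graph, with independent, symmetrically distributed couplings of finite variance and with arbitrary external fields that do not depend on the couplings. The local fields and the free energy are written as finite series. They are generated by an exact recursion that coincides with Belief Propagation (BP) until it meets a loop. We prove that the mean-square remainder is bounded by a sum over self-avoiding walks with weight $\E\tanh^2J$ per step. On a graph of maximum degree $\Delta$ the remainder therefore decays geometrically when $(\Delta-1)\E\tanh^2J<1$, that is, down to the spin-glass point of the Bethe lattice, however many short loops the graph has. In this range, and for fixed $\Delta$, we obtain a deterministic fully polynomial approximation scheme for the partition function, valid with high probability over the couplings. For worst-case signs the same task is known to be hard once $(\Delta-1)\tanh|J|>1$. We also prove the spin-glass counterpart of Fisher's self-avoiding walk bound on correlations. It shows that the Edwards-Anderson model on $\mathbb{Z}^d$ has finite spin-glass susceptibility when $(2d-1)\E\tanh^2J<1$. Finally, we bound the error of BP in terms of the girth and show that, in zero field, the logarithm of the whole loop series is controlled by the simple loops alone.
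\end{abstract}

\maketitle

The Bethe-Peierls approximation, or Belief Propagation (BP), treats a statistical model on a graph as if the graph were a tree \cite{YFW}. Chertkov and Chernyak \cite{CC} identified what it leaves out: the partition function is the BP value multiplied by a finite sum over generalized loops. They closed their paper with a program. Loop corrections should provide a sequence of increasingly accurate algorithms of polynomial cost. They should explain the role of loops of different lengths in disordered systems, such as the Viana-Bray model \cite{VB} and ensembles of large girth. They should also give information on the critical points of lattice models, where short loops are abundant. Each of these goals requires an estimate of the terms that a truncation discards. Truncations work well in many experiments \cite{MR,GMK}, and cluster expansions converge if the loop weights decay fast enough \cite{MZ}.

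Estimates that use only the absolute values of the couplings have a definite limit. Consider an Ising model with couplings $\pm J$ on a graph of maximum degree $\Delta\ge3$. If $(\Delta-1)\tanh J<1$, correlations decay, as in Fisher's bound for the ferromagnet \cite{Fisher}, and Weitz's recursion approximates the partition function in polynomial time \cite{Weitz,ZLB}. If $(\Delta-1)\tanh J>1$, no polynomial approximation scheme works for all graphs and signs unless $\mathrm{NP}=\mathrm{RP}$ \cite{SS,GSV}. With random signs, however, different paths should add incoherently. The Bethe lattice indeed remains paramagnetic up to $(\Delta-1)\tanh^2J=1$ \cite{CCST}, that is, for couplings of order $\Delta^{-1/2}$ instead of $\Delta^{-1}$. The question is whether loops can destroy this cancellation.

Two groups of results bear on the question. The first concerns mean-field ensembles. Moment methods reach the transition of the zero-field Sherrington-Kirkpatrick and Viana-Bray models \cite{ALR,GT}. They have recently led to counting algorithms for zero-field mean-field spin glasses \cite{B1,HLMM}, for antiferromagnets on random regular graphs \cite{B2,CWZ}, and for other sparse random ensembles \cite{ER}. These works need the graph to be complete or random. The second group allows more general geometry but does not reach the threshold. Comparison with percolation or with the ferromagnet \cite{Newman} ignores the signs. The expansion of Fr\"ohlich and Zegarli\'nski \cite{FZ} uses them, but only at sufficiently high temperature. Spectral methods \cite{EKZ,LMRW} reach couplings of the right order with a smaller constant. On a large lattice box, moreover, rare unfrustrated regions bring the norm of the coupling matrix close to its worst-case value.

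Here we show that the cancellation survives on every graph and in every external field, all the way to the Bethe threshold. We construct a loop-corrected form of BP that is exact after finitely many steps, and we prove that each step contracts the mean-square error by a factor $\E\tanh^2J$ per edge. No assumption on the girth or the expansion of the graph is needed. The argument gives a polynomial algorithm, a bound on the spin-glass transition of any lattice, and bounds on the loop corrections to BP.

The mechanism is the local gauge symmetry of the spin glass. For the rest of the system, reversing a pinned spin is the same as reversing all the couplings attached to it. The effect of the spin is therefore the odd part of a function of independent random signs. This odd part can be written as a sum of orthogonal terms, one per neighbor, even when the neighbors are strongly correlated through loops. The terms stay orthogonal when exact quantities are replaced by approximate ones, and this turns an inequality into an algorithm.

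Several ingredients are borrowed. Removing a vertex and switching its edges one at a time is Weitz's idea \cite{Weitz}, and the use of the connective constant in such recursions is developed in \cite{SSSY}. The orthogonality is that of the martingale proof of the Efron-Stein inequality \cite{ES}. Adhikari, Brennecke, von Soosten and Yau \cite{ABSY} combined pinning of a spin with a martingale in its couplings to treat part of the high-temperature phase of the Sherrington-Kirkpatrick model. Bounds with weight $\tanh^2J$ per edge are known on arbitrary graphs for the planted (Nishimori) distribution \cite{AB,PW}. That distribution differs from the one studied here as soon as the graph has loops.

Section \ref{sec:results} defines the model and the expansion and states the results. Section \ref{sec:conv} derives the expansion, its convergence and the algorithms. Section \ref{sec:loops} derives the bounds on correlations and on loop corrections. Section \ref{sec:con} discusses limitations and open problems. Appendix \ref{app:bethe} collects the facts on the Bethe free energy that we use, and Appendix \ref{app:single} tests the bounds on a single loop.

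\section{Loop expansion for spin glasses on graphs}
\label{sec:results}

\subsection{Spin glass model}

Let $G$ be a finite simple graph with $n$ vertices, listed in a fixed order. The model has spins $\sigma_a=\pm1$ and partition function
\begin{equation}
Z(G,h)=\sum_{\bm\sigma}\exp\Big(\sum_{(ab)}J_{ab}\sigma_a\sigma_b+\sum_ah_a\sigma_a\Big).
\end{equation}
The temperature is absorbed in $J$ and $h$. We write $\langle\cdot\rangle$ for the Gibbs average, $\E$ for the disorder average and $\|X\|=(\E X^2)^{1/2}$. The following is assumed throughout.

\medskip\noindent
{\bf (S)} {\it The couplings $J_e$ are independent and have finite variance, and $J_e$ has the same law as $-J_e$. The vector of fields $h$ is independent of the couplings.}
\medskip

The laws may vary from edge to edge. For example, the graph, the fields and the magnitudes $|J_e|$ may be chosen by an adversary, after which the signs are set by fair coins. Our bounds do not depend on $h$, so in proofs we condition on $h$ and treat it as deterministic. Put
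\begin{equation}
w_e=\E\tanh^2J_e,\qquad v_e=\E J_e^2,\qquad w(\gamma)=\prod_{e\in\gamma}w_e .
\end{equation}
A {\it walk} $\gamma$ always means a self-avoiding walk. The quantity that controls the expansion is
\begin{equation}
S_L(a)=\sum_{(e_1,\ldots,e_{L+1})}w_{e_1}\cdots w_{e_L}\,v_{e_{L+1}},
\end{equation}
where the sum runs over the walks with $L+1$ steps that start at $a$. Our high-temperature condition, which is imposed only where stated, is
\begin{equation}
S_L(a)\le B\kappa^L\quad\mbox{for all $a$ and $L\ge0$},\qquad 0<\kappa<1. \label{W}
\end{equation}
The main examples are the following.
\begin{itemize}
\item Any graph of maximum degree $\Delta$, with $\kappa=(\Delta-1)\max_ew_e$ and $B=\Delta\max_ev_e$.
\item The Edwards-Anderson model \cite{EA}, with identically distributed couplings on a finite part of $\mathbb{Z}^d$. If $\mu_d\le2d-1$ is the connective constant, any $\kappa>\mu_d\,\E\tanh^2J$ can be used, with $B$ independent of the volume.
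\item The Viana-Bray model. On the complete graph, each coupling is a copy of $J$ with probability $c/n$ and is zero otherwise. Here $\kappa=c\,\E\tanh^2J$ and $B=c\,\E J^2$.
\item The Sherrington-Kirkpatrick model, with centered Gaussian couplings of variance $\beta^2/n$. Here $\kappa=B=\beta^2$.
\end{itemize}

\subsection{Recursion and finite series}

Define the local field $x_a(G,h)$ by $\langle\sigma_a\rangle=\tanh x_a$, and let
\begin{equation}
u(J,x)=\frac12\ln\frac{\cosh(x+J)}{\cosh(x-J)}=\artanh(\tanh J\tanh x).
\end{equation}
This function is odd in $J$ and satisfies
\begin{equation}
|u|\le|J|,\qquad |\partial_Ju|\le1,\qquad
|\partial_xu|=\frac{\sinh2|J|}{\cosh2J+\cosh2x}\le\tanh|J|. \label{u}
\end{equation}
BP is the iteration
\begin{equation}
y^{(0)}_{a\to b}=h_a,\qquad
y^{(R+1)}_{a\to b}=h_a+\sum_{c\in\partial a\setminus b}u\big(J_{ac},y^{(R)}_{c\to a}\big), \label{BP}
\end{equation}
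where $\partial a$ is the set of neighbors of $a$. The BP estimate of $x_a$ is given by the same formula with no neighbor excluded.

Fix a vertex $a$ with neighbors $b_1<\cdots<b_k$. Write $J_{ab_i}=J_i=\varepsilon_iK_i$ with $K_i=|J_i|$ and $\varepsilon_i=\pm1$, using a fair coin when $J_i=0$. By (S), the signs are fair and independent of each other, of the magnitudes, and of all other couplings. For $s\in\{-1,0,1\}^k$ let $h^s$ be the fields on $G-a$ obtained from $h$ by adding $s_jK_j$ at $b_j$ for every $j$. Let $\Av_i$ denote the average over the vectors
\begin{equation}
s=(\tau\varepsilon_1,\ldots,\tau\varepsilon_{i-1},\,0,\,\eta_{i+1},\ldots,\eta_k), \label{s}
\end{equation}
where $\tau,\eta_{i+1},\ldots,\eta_k$ run uniformly over $\pm1$. Thus the earlier neighbors see one common value $\tau$ of the removed spin, while the later neighbors see independent values. We show in Section \ref{sec:conv} that, for every realization of the couplings,
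\begin{equation}
x_a(G,h)=h_a+\sum_{i=1}^k\Av_i\,u\big(J_i,\,x_{b_i}(G-a,h^s)\big). \label{rec}
\end{equation}
The approximation of order $L$ is defined by
\begin{equation}
x^{(0)}_a(G,h)=h_a,\qquad
x^{(L+1)}_a(G,h)=h_a+\sum_{i=1}^k\Av_i\,u\big(J_i,\,x^{(L)}_{b_i}(G-a,h^s)\big). \label{trunc}
\end{equation}

The recursion follows walks from $a$. An added field is felt only when the walk comes next to one of its earlier vertices other than its predecessor, that is, when it closes a loop. Hence $x_a^{(L)}$ is the BP estimate after $L$ iterations if the girth is at least $L+2$. Each step removes a vertex, so $x_a^{(L)}=x_a$ for $L\ge n-1$.

To obtain the partition function, let $G_a$ be the graph induced on the vertices $b\ge a$, with fields $h^{[a]}_b=h_b+\sum_{c<a}J_{cb}$. This is the model with all earlier spins pinned to $+1$. The chain rule for the probability of the all-plus configuration gives
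\begin{equation}
\ln Z=\sum_eJ_e+\sum_ah_a+\sum_a\ln\Big(1+e^{-2x_a(G_a,h^{[a]})}\Big). \label{chain}
\end{equation}
Let $F_L$ be the right-hand side with $x_a$ replaced by $x_a^{(L)}$. We arrive at the finite series
\begin{equation}
\ln Z=F_0+\sum_{L=1}^{n-1}(F_L-F_{L-1}).
\end{equation}

\subsection{Main results}

\subsubsection{Convergence and computation}

\begin{theorem}\label{th:conv}
Under (S), on every graph and for every $L\ge0$,
\begin{equation}
\E\big(x_a-x_a^{(L)}\big)^2\le S_L(a),\qquad
\|\ln Z-F_L\|\le2\sum_aS_L(a)^{1/2}. \label{conv}
\end{equation}
\end{theorem}

\begin{theorem}\label{th:alg}
Assume (S) and (\ref{W}), and let $0<\alpha,\delta\le1/2$. There is an explicit $L=O(\ln(n/\alpha\delta))$ such that $|\ln Z-F_L|\le\alpha$ outside a set of couplings of probability at most $\delta$. This set does not depend on $\alpha$. Moreover:

(a) On a graph of maximum degree at most $\Delta$, $\Delta\ge2$, the number $F_L$ is computed deterministically in $(n/\alpha\delta)^{O(\Delta)}$ operations.

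(b) For the Viana-Bray model with fixed mean degree, the same algorithm uses a mean number of operations polynomial in $n/\alpha\delta$.

(c) A randomized variant uses $(n/\alpha\delta)^{O(\ln\Delta)}$ operations. For each given $\alpha$ it has error at most $\alpha$ with probability at least $1-\delta$ over the couplings and its own coins.

\noindent The constants in $O(\cdot)$ depend only on $B$ and $\kappa$.
\end{theorem}

In particular, let $1/(\Delta-1)<\tanh J<1/\sqrt{\Delta-1}$. Approximating $Z$ with couplings $\pm J$ is then hard in the worst case. Yet on {\it every} graph of maximum degree $\Delta$, and for any fixed fields, it takes polynomial time for all but a fraction $n^{-10}$ of the sign patterns. Part (c) gives a quasi-polynomial algorithm for the Sherrington-Kirkpatrick model at $\beta<1$ in arbitrary external fields.

\subsubsection{Correlations}

Let $I_{a\to b}=\frac12\big(\langle\sigma_b\rangle_{\sigma_a=+}-\langle\sigma_b\rangle_{\sigma_a=-}\big)$ be the influence of $a$ on $b$. The connected correlation is $\langle\sigma_a;\sigma_b\rangle=(1-\langle\sigma_a\rangle^2)I_{a\to b}$.

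\begin{theorem}\label{th:corr}
Under (S), on every graph and at every temperature,
\begin{equation}
\E\langle\sigma_a;\sigma_b\rangle^2\le\E I_{a\to b}^2\le\sum_{\gamma:\,a\to b}\ \prod_{e\in\gamma}\E\tanh^2J_e , \label{fisher}
\end{equation}
where the sum is over the self-avoiding walks from $a$ to $b$.
\end{theorem}

On a tree in zero field $\langle\sigma_a\sigma_b\rangle=\prod_{e\in\gamma}\tanh J_e$, and (\ref{fisher}) is an equality. Hence, for identically distributed couplings, $(\Delta-1)\E\tanh^2J<1$ is necessary and sufficient for the spin-glass susceptibility $\sum_b\E\langle\sigma_a;\sigma_b\rangle^2$ to be bounded over all graphs of maximum degree $\Delta$ and all fields.

\begin{corollary}\label{cor:EA}
Consider the Edwards-Anderson model on $\mathbb{Z}^d$ under (S), with deterministic fields and $\mu_d\,\E\tanh^2J<1$. Give each box $[-N,N]^d$ a free, periodic or fixed boundary condition, chosen independently of the couplings. Then the Gibbs measures converge almost surely, and any two such sequences have almost surely the same limit. In the limit, $\sum_{b:|b-a|\ge r}\E\langle\sigma_a;\sigma_b\rangle^2$ is finite and decays exponentially in $r$.
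\end{corollary}

For couplings $\pm1/T$ this covers $T>2.08$ in three dimensions and $T\ge\sqrt{2d-1}$ in general. Comparison with the ferromagnet requires $T$ of order $d$.

\subsubsection{Loop corrections}

Let $Z_0^{(R)}$ be the Bethe partition function evaluated at the messages $y^{(R)}$ (see Appendix \ref{app:bethe}). In zero field the messages vanish, $Z_0=2^n\prod_e\cosh J_e$, and the loop series of \cite{CC} reads
\begin{equation}
Z=Z_0\Big(1+\sum_Cr(C)\Big),\qquad r(C)=\prod_{e\in C}\tanh J_e . \label{ls}
\end{equation}
The sum runs over all nonempty edge sets with even degrees, including the branching and the disconnected ones. Order the edges arbitrarily, let $e(C)$ be the last edge of a {\it simple} loop $C$, and put
\begin{equation}
\Lambda=\sum_{C\ \mathrm{simple}}v_{e(C)}\prod_{e\in C\setminus e(C)}w_e .
\end{equation}

In a field it is also useful to consider the recursion (\ref{rec}) with all loop effects switched off,
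\begin{equation}
\xi_a(G,h)=h_a+\sum_{i=1}^ku\big(J_i,\xi_{b_i}(G-a,h)\big).
\end{equation}
This is BP run along self-avoiding walks. A {\it lasso} $(\gamma,e)$ from $a$ is a walk $\gamma$ from $a$ together with an edge $e\notin\gamma$ that joins its endpoint to one of its earlier vertices.

\begin{theorem}\label{th:loops}
Assume (S).

(a) In zero field, on every graph, $\ln\big(1+\sum_Cr(C)\big)=M-D$, where
\begin{equation}
\E M=0,\qquad\E M^2\le\Lambda,\qquad D\ge0,\qquad\E D\le\Lambda/2 .
\end{equation}

(b) In any field, on every graph, $\E(x_a-\xi_a)^2\le\sum_{(\gamma,e)}w(\gamma)v_e$, where the sum is over the lassos from $a$.

(c) Let $G$ have maximum degree $\Delta$ and girth at least $R+4$. Let $v=\max_ev_e$ and suppose that $\kappa=(\Delta-1)\max_ew_e<1$. Then, in any field,
\begin{equation}
\frac1n\,\E\big|\ln Z-\ln Z_0^{(R)}\big|\le\frac{6\Delta^2v}{1-\sqrt\kappa}\,\kappa^{R/2}. \label{girth}
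\end{equation}
\end{theorem}

For the Viana-Bray and Sherrington-Kirkpatrick models with $\kappa<1$, the loops of length $\ell$ contribute at most $B\kappa^{\ell-1}/2\ell$ to $\Lambda$, and the sum in (b) is at most $B\kappa^2/[n(1-\kappa)^2]$. In the zero-field Sherrington-Kirkpatrick model, $\ln(Z/Z_0)$ tends to a Gaussian variable with variance $\Lambda_\infty=\sum_{\ell\ge3}\beta^{2\ell}/2\ell$ and mean $-\Lambda_\infty/2$ \cite{ALR}. Both constants in (a) match this limit.

\section{Derivation of the expansion and its convergence}
\label{sec:conv}

\subsection{Odd part of a function of the signs}

Let $f$ be a function on $\{\pm1\}^k$. For a vector $s$ with $s_i=0$ and all other entries $\pm1$, put
\[
D_if(s)=\tfrac12\big[f(s|_{s_i=+1})-f(s|_{s_i=-1})\big].
\]
A bar denotes the uniform average over all $2^{k-1}$ such vectors.

\begin{lemma}\label{lem}
(i) For every $f$ and every $\varepsilon\in\{\pm1\}^k$,
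\begin{equation}
\tfrac12\big[f(\varepsilon)-f(-\varepsilon)\big]=\sum_i\varepsilon_i\Av_iD_if . \label{odd}
\end{equation}
(ii) Let $\omega_1,\ldots,\omega_k$ be arbitrary functions, with $\omega_i$ defined on the vectors $s$ that have $s_i=0$ and other entries $\pm1$. If $\varepsilon$ is uniformly distributed, then $X=\sum_i\varepsilon_i\Av_i\omega_i$ satisfies
\begin{equation}
\E_\varepsilon X=0,\qquad\E_\varepsilon X^2\le\sum_i\overline{\omega_i^2}. \label{orth}
\end{equation}
\end{lemma}

{\it Proof.} (i) Fix $\eta\in\{\pm1\}^k$, and let $D_i^\tau$ be the value of $D_if$ at the vector (\ref{s}). Change the entries of $\eta$ into those of $\tau\varepsilon$ one at a time, starting with the first. This gives
\[
f(\tau\varepsilon)-f(\eta)=\sum_i(\tau\varepsilon_i-\eta_i)D_i^\tau .
\]
Subtracting the case $\tau=-1$ from the case $\tau=+1$, we find
\begin{equation}
\tfrac12\big[f(\varepsilon)-f(-\varepsilon)\big]
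=\sum_i\varepsilon_i\frac{D_i^++D_i^-}2+\sum_i\eta_i\frac{D_i^--D_i^+}2 . \label{path}
\end{equation}
Since $D_i^\pm$ does not depend on $\eta_i$, averaging over $\eta$ removes the second sum and leaves (\ref{odd}).

(ii) By (\ref{s}), $\Av_i\omega_i$ depends only on $\varepsilon_1,\ldots,\varepsilon_{i-1}$. The terms of $X$ are therefore centered and orthogonal, and
\[
\E_\varepsilon X^2=\sum_i\E_\varepsilon(\Av_i\omega_i)^2\le\sum_i\E_\varepsilon\Av_i\omega_i^2 .
\]
When $\varepsilon$ is uniform, the nonzero entries of (\ref{s}) are uniform as well. This proves (\ref{orth}). $\square$

In part (ii) the $\omega_i$ need not be the differences of a common function. This is what allows us to apply it to truncation errors.

\subsection{Exact recursion and remainder}

Take $f(s)=\ln Z(G-a,h^s)$. The configurations with $\sigma_a=\pm1$ have total weight $\exp[\pm h_a+f(\pm\varepsilon)]$, so
\[
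x_a=h_a+\tfrac12\big[f(\varepsilon)-f(-\varepsilon)\big].
\]
Let $s_i=0$ and $x=x_{b_i}(G-a,h^s)$. Adding the field $\pm K_i$ at $b_i$ multiplies $Z(G-a,h^s)$ by $\cosh(x\pm K_i)/\cosh x$. Hence $D_if(s)=u(K_i,x)$. Since $\varepsilon_iu(K_i,x)=u(J_i,x)$, Eq.~(\ref{odd}) becomes the recursion (\ref{rec}).

We prove the first bound of Theorem \ref{th:conv} by induction on $L$, simultaneously for all graphs and all deterministic fields. Condition on the magnitudes $K_1,\ldots,K_k$ and on the couplings of $G-a$. The signs $\varepsilon$ remain uniform, and for fixed $s$ the model $(G-a,h^s)$ does not depend on them. Thus Lemma \ref{lem}(ii) applies to functions of these models.

For $L=0$, Eq.~(\ref{rec}) expresses $x_a-h_a$ in the form $X$ with $|\omega_i|\le K_i$. Therefore $\E(x_a-h_a)^2\le\sum_iv_{ab_i}=S_0(a)$.

For the induction step, subtract (\ref{trunc}) from (\ref{rec}). The difference has the form $X$ with
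\begin{equation}
\omega_i(s)=u\big(K_i,x_{b_i}(G-a,h^s)\big)-u\big(K_i,x^{(L)}_{b_i}(G-a,h^s)\big). \label{omega}
\end{equation}
By (\ref{orth}) and (\ref{u}),
\begin{equation}
\E_\varepsilon\big(x_a-x_a^{(L+1)}\big)^2\le
\sum_i\tanh^2K_i\ \overline{\big[x_{b_i}(G-a,h^s)-x^{(L)}_{b_i}(G-a,h^s)\big]^2}.
\end{equation}
Now average over the couplings of $G-a$, keeping $K$ and $s$ fixed. The fields $h^s$ are then deterministic. By the induction hypothesis, the mean of each squared bracket is at most $S_L^{G-a}(b_i)$, where the superscript indicates the graph. This number depends neither on $K$ nor on $s$. A last average over $K$ gives
\[
\E\big(x_a-x_a^{(L+1)}\big)^2\le\sum_iw_{ab_i}S_L^{G-a}(b_i)=S_{L+1}(a).
\]

For the second bound, note that the fields $h^{[a]}$ involve only couplings outside $G_a$. Hence $(G_a,h^{[a]})$ satisfies (S). Every walk in $G_a$ is a walk in $G$, and $\ln(1+e^{-2x})$ has Lipschitz constant $2$. The triangle inequality in (\ref{chain}) completes the proof of Theorem \ref{th:conv}. $\square$

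\subsection{Deterministic algorithm}

By (\ref{conv}) and (\ref{W}),
\[
\E\sum_{L\ge0}\kappa^{-L/4}|\ln Z-F_L|\le\frac{2n\sqrt B}{1-\kappa^{1/4}} .
\]
Markov's inequality shows that, with probability at least $1-\delta$,
\begin{equation}
|\ln Z-F_L|\le\frac{2n\sqrt B}{\delta(1-\kappa^{1/4})}\,\kappa^{L/4}\qquad\mbox{for all }L .
\end{equation}
We take the least $L$ for which the right-hand side is at most $\alpha$.

At a vertex of degree $k$, the recursion (\ref{trunc}) makes at most $2^{k-i+1}$ calls to the neighbor $b_i$, and fewer than $2^{k+1}$ calls in all. So $F_L$ requires $O(n2^{(\Delta+1)L})$ calls, which proves Theorem \ref{th:alg}(a). An operation here is an arithmetic operation or the evaluation of an elementary function. By (\ref{u}), one level amplifies a rounding error by at most $\Delta$, so $O(L\ln\Delta+\ln(n/\alpha))$ binary places suffice.

In the Viana-Bray model with mean degree $c$ we discard the edges with $J_e=0$, which does not alter the recursion. A given walk $a_0,\ldots,a_\ell$ is present with probability at most $(c/n)^\ell$. It carries at most $\prod_{j<\ell}2^{k_j}$ calls, where $k_j$ counts the neighbors of $a_j$ outside $\{a_0,\ldots,a_{j-1}\}$. Given that the walk is present, the numbers $k_j-1$ count disjoint sets of edges. They are therefore independent, and $\E2^{k_j}\le2(1+c/n)^n\le2e^c$. The mean number of calls at depth $\ell$ is thus at most $(2ce^c)^\ell$ per starting vertex. This proves Theorem \ref{th:alg}(b).

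\subsection{Randomized algorithm}

The factor $2^\Delta$ comes from the average over $\eta$. It can be avoided because (\ref{path}) holds for each $\eta$ separately. The two terms with index $i$ in (\ref{path}) add up to $\varepsilon_iD_i^\tau$ with $\tau=-\varepsilon_i\eta_i$.

Fix an integer $m$. At each call draw independent uniform vectors $\eta^1,\ldots,\eta^m$, and let $s^{ij}$ be the vector (\ref{s}) with $\eta=\eta^j$ and $\tau=-\varepsilon_i\eta_i^j$. Define $\tilde x_a^{(0)}=h_a$ and
\begin{equation}
\tilde x_a^{(L+1)}(G,h)=h_a+\frac1m\sum_{j=1}^m\sum_{i=1}^k
u\big(J_i,\,\tilde x^{(L)}_{b_i}(G-a,h^{s^{ij}})\big),
\end{equation}
with fresh coins in every call. By (\ref{path}), the exact local fields satisfy this recursion for any outcome of the coins. We claim that
\begin{equation}
\E\big(x_a-\tilde x_a^{(L)}\big)^2\le(1+1/m)^LS_L(a), \label{rand}
\end{equation}
where $\E$ now includes the coins.

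To see this, assign independent coins in advance to every possible call $(j,i,s)$. Define $\omega_i^j(s)$ as in (\ref{omega}), with $\tilde x^{(L)}$ in place of $x^{(L)}$. These functions are independent of $\varepsilon,\eta^1,\ldots,\eta^m$. Let $\omega^\pm_{ij}$ be the value of $\omega_i^j$ at the vector (\ref{s}) with $\tau=\pm1$ and $\eta=\eta^j$. Then
\[
x_a-\tilde x_a^{(L+1)}=\frac1m\sum_{j,i}\varepsilon_ip_{ij}+\frac1m\sum_{j,i}\eta_i^jq_{ij},
\qquad p_{ij}=\frac{\omega_{ij}^++\omega_{ij}^-}2,\quad q_{ij}=\frac{\omega_{ij}^--\omega_{ij}^+}2 .
\]
The numbers $P^2=\sum_i\E p_{ij}^2$ and $Q^2=\sum_i\E q_{ij}^2$ do not depend on $j$, and $P^2+Q^2=\sum_i\E\overline{(\omega_i^j)^2}$.

For fixed $j$ the terms $\varepsilon_ip_{ij}$ are orthogonal, as in Lemma \ref{lem}. The terms $\eta_i^jq_{ij}$ are orthogonal for all distinct pairs $(i,j)$, because among the $\eta$'s the factor $q_{ij}$ involves only $\eta^j_{i+1},\ldots,\eta^j_k$. Consequently
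\[
\big\|x_a-\tilde x_a^{(L+1)}\big\|^2\le\big(P+Q/\sqrt m\big)^2\le(1+1/m)(P^2+Q^2).
\]
The induction used for Theorem \ref{th:conv} now gives (\ref{rand}).

Choose $m$ so that $\kappa'=(1+1/m)\kappa<1$. Substituting $\tilde x^{(L)}$ in (\ref{chain}) gives $\ln Z$ with root-mean-square error at most $2n\sqrt B\,\kappa'^{L/2}$, using $O(n(m\Delta)^L)$ calls. Markov's inequality completes the proof of Theorem \ref{th:alg}. $\square$

\section{Derivation of the bounds on correlations and loops}
\label{sec:loops}

\subsection{Self-avoiding walk bound}

We prove Theorem \ref{th:corr} by induction on the number of vertices, again for all deterministic fields at once. If $a=b$, then $I_{a\to b}=1$, which is the weight of the walk with no steps. For $a\ne b$, let $f(s)$ be the mean of $\sigma_b$ in the model $(G-a,h^s)$. Then $I_{a\to b}=\frac12[f(\varepsilon)-f(-\varepsilon)]$.

A field at $b_i$ does not change the conditional law of the spins given $\sigma_{b_i}$. The conditional mean of $\sigma_b$ is a constant plus $\sigma_{b_i}I_{b_i\to b}$. With $x=x_{b_i}(G-a,h^s)$ we therefore have
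\[
D_if(s)=\frac{\tanh(x+K_i)-\tanh(x-K_i)}2\ I_{b_i\to b}(G-a,h^s).
\]
The prefactor equals $\partial_xu(K_i,x)$ and lies between $0$ and $\tanh K_i$. Both parts of Lemma \ref{lem} together give
\[
\E_\varepsilon I_{a\to b}^2\le\sum_i\tanh^2K_i\ \overline{I_{b_i\to b}(G-a,h^s)^2}.
\]
Average over the couplings of $G-a$ with the induction hypothesis, and then over $K$. The result is $\sum_iw_{ab_i}\sum_{\gamma'}w(\gamma')$, where $\gamma'$ runs over the walks from $b_i$ to $b$ in $G-a$. This is the right-hand side of (\ref{fisher}). $\square$

\subsection{Infinite volume}

We prove Corollary \ref{cor:EA}. Fix an order on $\mathbb{Z}^d$ and choose $\kappa$ between $\mu_d\,\E\tanh^2J$ and $1$. A fixed boundary condition acts as a set of fields that are independent of the couplings inside the box. A periodic one adds edges with independent symmetric couplings. So all the finite models satisfy (S).

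The approximation $x_a^{(L)}$ involves only the ball of radius $L$ about $a$, and $S_L(a)$ only the ball of radius $L+1$. Both are the same for all boxes that contain the larger ball in their interior. Comparing $x_a^{(L)}$ and $x_a^{(L+1)}$ with the exact field in a large box gives $\|x_a^{(L+1)}-x_a^{(L)}\|\le2\sqrt B\kappa^{L/2}$. Hence $x_a^{(L)}$ converges almost surely.

For the $N$th box take $L=N-|a|_\infty-2$. By Theorem \ref{th:conv}, the norms of the differences between its exact field and $x_a^{(L)}$ are summable in $N$. The exact fields thus converge almost surely to $\lim_Lx_a^{(L)}$, whatever the boundary conditions are.

The same argument applies after finitely many spins are pinned to prescribed values, since pinning removes vertices and adds fields independent of the remaining couplings. By the chain rule, all cylinder probabilities converge to limits that do not depend on the boundary conditions. Finally, apply (\ref{fisher}) in boxes with free boundary and pass to the limit. The total weight of the walks from $a$ with at least $r$ steps is $O(\kappa^r)$, which gives the last assertion. $\square$

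\subsection{Simple loops and lassos}

For Theorem \ref{th:loops}(a), add the edges $e_1,e_2,\ldots$ in the chosen order. Let $t_j=\tanh J_{e_j}$, and let $c_j$ be the correlation $\langle\sigma_a\sigma_b\rangle$ of the endpoints of $e_j$ in the model that has only the earlier edges. Adding $e_j$ multiplies the partition function by $(1+t_jc_j)\cosh J_{e_j}$. Hence $\ln(Z/Z_0)=M-D$ with
\[
M=\sum_j\artanh(t_jc_j),\qquad D=-\frac12\sum_j\ln(1-t_j^2c_j^2)\ge0 .
\]
The $j$th term of $M$ is odd in $J_{e_j}$ and involves no later coupling, so the terms are centered and orthogonal. Since $|c_j|\le1$, convexity gives
\[
|\artanh(t_jc_j)|\le|c_j|\,|J_{e_j}|,\qquad
-\tfrac12\ln(1-t_j^2c_j^2)\le c_j^2\ln\cosh J_{e_j}\le\tfrac12c_j^2J_{e_j}^2 .
\]
Thus $\E M^2$ and $2\E D$ are both at most $\sum_jv_{e_j}\E c_j^2$. In zero field $c_j$ is a connected correlation, and Theorem \ref{th:corr} bounds $\E c_j^2$ by a sum over walks along the earlier edges. Together with $e_j$, these walks form exactly the simple loops whose last edge is $e_j$. The total is $\Lambda$.

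For Theorem \ref{th:loops}(b) we prove a stronger statement by induction on the number of vertices. For any deterministic fields $h$ and $g$,
\begin{equation}
\E\big[x_a(G,g)-\xi_a(G,h)\big]^2\le\sum_b\sum_{\gamma:\,a\to b}w(\gamma)(g_b-h_b)^2+\sum_{(\gamma,e)}w(\gamma)v_e . \label{lasso}
\end{equation}
The difference on the left equals $g_a-h_a+X$, where $X$ has the form of Lemma \ref{lem} with
\[
\omega_i(s)=u\big(K_i,x_{b_i}(G-a,g^s)\big)-u\big(K_i,\xi_{b_i}(G-a,h)\big).
\]
Since $X$ is centered, the mean square is at most $(g_a-h_a)^2+\sum_i\E\overline{\omega_i^2}$.

Bound $\omega_i$ by (\ref{u}) and apply (\ref{lasso}) in $G-a$, with fields $g^s$ and $h$. The fields $g^s$ do not involve $K_i$. The average of $(g^s_b-h_b)^2$ over $s$ and over the other magnitudes is $(g_b-h_b)^2$, plus $v_{ab}$ if $b\in\partial a\setminus b_i$. The terms $v_{ab}$ produce the lassos that close at $a$. The lassos from $b_i$ in $G-a$ produce all the others. This proves (\ref{lasso}), and part (b) is the case $g=h$.

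\subsection{Graphs of large girth}

It remains to prove Theorem \ref{th:loops}(c). Replace every $J_e$ by $\theta J_e$, with $0\le\theta\le1$. This does not increase $w_e$ or $v_e$. At $\theta=0$ both $Z$ and $Z_0^{(R)}$ equal $\prod_a2\cosh h_a$, so it suffices to compare their logarithmic derivatives in $\theta$, which we denote by a dot. Put $\rho=\sqrt{\Delta v}\,\kappa^{R/2}$.

{\it Messages.} For an edge $(ab)$, let $x^\pm_{a\to b}$ be the local field at $a$ when this edge is deleted and $\sigma_b$ is pinned to $\pm1$. This is a model on $G-b$ that satisfies (S), with extra fields on $\partial b\setminus a$. A walk from $a$ in $G-b$ with at most $R+1$ steps can neither reach $\partial b\setminus a$ nor close a loop, because either event would produce a loop of $G$ of length at most $R+3$. The approximations of orders $R$ and $R+1$ to $x^\pm_{a\to b}$ are therefore the BP messages. Theorem \ref{th:conv} gives
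\begin{equation}
\big\|x^\pm_{a\to b}-y^{(R)}_{a\to b}\big\|\le\rho,\qquad
\big\|y^{(R+1)}_{a\to b}-y^{(R)}_{a\to b}\big\|\le2\rho . \label{msg}
\end{equation}

For $r<R$, the girth condition also ensures that the messages $y^{(r)}_{c\to a}$ involve no coupling attached to $a$. The terms obtained by differentiating (\ref{BP}) in $\theta$ thus carry independent fair signs and are orthogonal. By (\ref{u}),
\[
\big\|\dot y^{(r+1)}_{a\to b}\big\|\le\sqrt{(\Delta-1)v}+\sqrt\kappa\,\max_c\big\|\dot y^{(r)}_{c\to a}\big\| .
\]
Since $\dot y^{(0)}=0$, we conclude that
\begin{equation}
\big\|\dot y^{(R)}_{a\to b}\big\|\le\frac{\sqrt{\Delta v}}{1-\sqrt\kappa}. \label{dot}
\end{equation}

{\it Exact derivative.} The derivative of $\ln Z$ is $\sum_{(ab)}J_{ab}\langle\sigma_a\sigma_b\rangle$. The joint law of the two spins has the form
\[
\mathrm{const}\cdot\exp\big[(\theta J_{ab}+A)\sigma_a\sigma_b+X_a\sigma_a+X_b\sigma_b\big],
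\]
where $X_a\pm A=x^\pm_{a\to b}$ and $X_b\pm A=x^\pm_{b\to a}$. By (\ref{msg}), each of $A$, $X_a-y^{(R)}_{a\to b}$ and $X_b-y^{(R)}_{b\to a}$ has norm at most $\rho$. Let $\psi$ be the two-spin free energy (\ref{psi}), whose second derivatives are bounded by one, and put
\[
\chi_{ab}=\partial_1\psi\big(\theta J_{ab},y^{(R)}_{a\to b},y^{(R)}_{b\to a}\big).
\]
Then $\|\langle\sigma_a\sigma_b\rangle-\chi_{ab}\|\le3\rho$.

{\it Bethe derivative.} By (\ref{dJ}) and (\ref{msg}), the partial derivative of $\ln Z_0^{(R)}$ with respect to the coupling on $(ab)$ differs from $\chi_{ab}$ by at most $4\rho$ in norm. By (\ref{dy}), its partial derivative with respect to each of the two messages on the edge has norm at most $2\rho$.

We combine these estimates with (\ref{dot}) by the Cauchy-Schwarz inequality. The contribution of one edge to $\E|\frac{d}{d\theta}(\ln Z-\ln Z_0^{(R)})|$ is at most
\[
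7\rho\sqrt v+\frac{4\rho\sqrt{\Delta v}}{1-\sqrt\kappa}\le\frac{11\Delta v}{1-\sqrt\kappa}\,\kappa^{R/2}.
\]
There are at most $n\Delta/2$ edges. Integration over $\theta$ gives (\ref{girth}). $\square$

\section{Conclusions}
\label{sec:con}

For Ising models with independent symmetric couplings, the Bethe lattice is the extremal graph of a given maximum degree. No arrangement of loops, and no field chosen independently of the couplings, can make the spin-glass susceptibility diverge above the Bethe spin-glass temperature. In the same range, the loop corrections to BP can be summed to any accuracy in polynomial time, with high probability. This carries out, for this class of models, the algorithmic part of the program of \cite{CC}, and it places a bound on the critical point of the lattice models.

The results have several limits. Our series arranges the loop corrections by the length of a walk. We do not prove term-by-term convergence of the original series of \cite{CC}, nor convergence of the BP iteration beyond the girth. The threshold is exact for the susceptibility, uniformly over graphs and fields, but we prove no computational hardness beyond it. For a given nonzero field one expects a larger region, bounded by the de Almeida-Thouless line. Reaching it would require keeping the factor $\cosh2x$ in (\ref{u}).

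Independence of the fields from the couplings is used at every step. Corollary \ref{cor:EA} therefore says nothing about boundary conditions adapted to the couplings. For the same reason Theorem \ref{th:alg} does not directly give a sampler, because spins drawn from the Gibbs measure are correlated with the signs.

Finally, Lemma \ref{lem} does not refer to pair interactions, but the sharp factor $\tanh^2J$ does. It would be useful to find the corresponding thresholds for multi-spin factors, for larger alphabets and for biased couplings, which are the cases needed in decoding.

\appendix

\section{Bethe free energy}
\label{app:bethe}

Define the two-spin free energy
\begin{equation}
\psi(J,y,y')=\ln\sum_{\sigma,\sigma'=\pm1}e^{J\sigma\sigma'+y\sigma+y'\sigma'} . \label{psi}
\end{equation}
Its second derivatives are covariances of variables with values $\pm1$, so they are at most one in absolute value. For arbitrary messages $y$, the Bethe partition function \cite{YFW} is given by
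\begin{equation}
\ln Z_0=\sum_a\ln Z_a-\sum_{(ab)}\psi(J_{ab},y_{a\to b},y_{b\to a}),\qquad
Z_a=\sum_{\sigma=\pm1}e^{h_a\sigma}\prod_{b\in\partial a}2\cosh(y_{b\to a}+\sigma J_{ab}).
\end{equation}
Let $\hat y$ be the result of one step of (\ref{BP}) applied to $y$. For each $b\in\partial a$,
\[
\ln Z_a=\psi(J_{ab},\hat y_{a\to b},y_{b\to a})+\mbox{terms independent of $J_{ab}$ and $y_{b\to a}$},
\]
and $\hat y_{a\to b}$ is itself independent of these two variables. The message $y_{b\to a}$ occurs only in $Z_a$ and in the term of the edge $(ab)$. The coupling $J_{ab}$ occurs only in $Z_a$, in $Z_b$ and in that term. The bound on the second derivatives of $\psi$ therefore gives
\begin{eqnarray}
\left|\frac{\partial\ln Z_0}{\partial y_{b\to a}}\right|&\le&|\hat y_{a\to b}-y_{a\to b}|, \label{dy}\\
\left|\frac{\partial\ln Z_0}{\partial J_{ab}}-\partial_1\psi(J_{ab},y_{a\to b},y_{b\to a})\right|
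&\le&|\hat y_{a\to b}-y_{a\to b}|+|\hat y_{b\to a}-y_{b\to a}| . \label{dJ}
\end{eqnarray}
In particular, $Z_0$ is stationary in the messages at a solution of the BP equations.

\section{Single loop example}
\label{app:single}

Let $G$ be one loop in zero field, with fixed magnitudes and random signs. Two vertices $a$ and $b$ divide it into two arcs. If $T_1$ and $T_2$ are the products of $\tanh J_e$ along the arcs, then
\[
Z=Z_0(1+T_1T_2),\qquad\langle\sigma_a\sigma_b\rangle=\frac{T_1+T_2}{1+T_1T_2}.
\]
Put $p=T_1^2$ and $q=T_2^2$. Averaging over the relative sign of $T_1$ and $T_2$ gives
\begin{equation}
\E\langle\sigma_a\sigma_b\rangle^2=p+q-\frac{pq\,\big[4-(p+q)(3-pq)\big]}{(1-pq)^2}.
\end{equation}
Theorem \ref{th:corr} states that this is at most $p+q$. Indeed, $p+q\le1+pq$ and $(1+pq)(3-pq)=4-(1-pq)^2$, so the square bracket is nonnegative. The bound is attained to leading order for weak couplings. It also holds for strong couplings, when frustration makes the denominator $1+T_1T_2$ small.

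The decomposition in Theorem \ref{th:loops}(a) is here $M=\artanh(T_1T_2)$ and $D=-\frac12\ln(1-pq)$. As the couplings tend to zero, $\E M^2/\Lambda\to1$ and $\E D/\Lambda\to1/2$.

\end{document}
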